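# Testing the Contextually Optimal Assortment Without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric inference on a contextually optimal assortment assumes that preferences vary smoothly with context. We determine the cost of dropping this assumption. We observe multinomial logit (MNL) choices from uniformly random assortments of $n$ items. Preference weights are bounded but otherwise arbitrary functions of context, and optimal assortments have at most $k$ items. We test whether an item belongs to the optimal assortment in every context or is excluded in every context with margin $\delta$. When $k$ and $1/\delta$ are polynomial in $n$, the minimax sample size is of order

$$\frac{n}{\delta^2}\,\min\Big\{k^jn^l:\ j,l\in\mathbb Z_{\ge0},\ (k/n)^j\,n^{-l-1}\lesssim\delta\Big\}.$$

Its exponent therefore solves an integer knapsack problem. Arbitrary context dependence carries no penalty for $\delta\gtrsim1/n$. Below that margin, the sample size jumps repeatedly by powers of $n$. Averaged over the jumps, it grows like $\delta^{-3}$ once $k\ge\sqrt n$. An explicit linear statistic attains the bound and also gives finite-sample confidence statements over regions of the context space.

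**Keywords:** optimal assortment, contextual choice model, minimax testing, preference heterogeneity

## 1 Introduction

A hospital deciding which decision aids to offer must allow for clinicians' preferences changing from case to case. Its final question is often global: should this tool be in the toolbox for every case in a department? The recorded context of a case may be a prompt or a clinical note, and there is little reason to expect preferences to be smooth in any particular encoding of it.

The paper *Nonparametric, Contextual Preference Estimation and Assortment Optimization*, which we cite as NCP, formalizes such questions. Assortments are sampled uniformly from all $2^n$ subsets, and choices follow an MNL model with context-dependent weights. An item belongs to the optimal assortment exactly when its *marginal utility gap* is negative. NCP estimates the weights by kernel-weighted likelihood and builds simultaneous tests from the estimated gaps.

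Learning the gap at a single context requires smoothness. We ask whether testing its sign across all contexts does too. Without smoothness, every observation may come from a different MNL model, so none of the individual preference vectors can be estimated. Pooling the observations gives a mixture of MNL models, for which the usual odds identities fail. Importance weighting toward the candidate assortment has exponentially large variance. We show that the test is nevertheless possible with polynomially many observations, and we find the optimal polynomial.

### 1.1 RECENT LITERATURE

Shen et al. (2023) introduced inference on the optimal assortment through its gaps for a single MNL model, and NCP extends their framework to smooth contexts. Sample complexity guarantees for learning an assortment are available for fixed weights (Han et al., 2025) and for parametric feature models (Zhang et al., 2026; Lee and Oh, 2026). In all of this work, a common parameter or a smoothness condition links the observations.

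Unrestricted context dependence is closely related to the mixed logit model. Scheid et al. (2026) allow an unrestricted mixing law and give asymptotic inference on identification bounds for counterfactual choice probabilities, for a fixed collection of observed choice sets. Chierichetti et al. (2024) show that exact knowledge of choices from sets of size $\Theta(\sqrt n)$ is necessary and sufficient to approximate a general random utility model to constant error. Nerella and Bhat (2004) and Keane and Wasi (2012) study mixed logit estimation when the analyst subsamples the alternatives. To our knowledge, no earlier work gives the sample complexity of our problem.

Our tools have several precedents. Moment conditions that hold approximately under every law of heterogeneity are the subject of approximate functional differencing (Dhaene and Weidner, 2023). There, accuracy comes from repeated observations of each individual, whereas we have one observation and many alternatives. Polynomial weights that extrapolate from a Bernoulli design appear in Cortez-Rodriguez et al. (2023). Lower bounds by moment matching go back at least to Lepski et al. (1999). Our regional confidence statements follow the logic of Dümbgen and Spokoiny (2001).

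### 1.2 CONTRIBUTIONS

**Gap estimation from a single decision.** We construct a two-parameter family of scores. Each is a function of one assortment and one choice. For every bounded preference vector, its mean is a positive multiple of the gap plus a small remainder. There are two ways to shrink that remainder. One multiplies it by $k/n$ and multiplies the variance by $k$. The other multiplies it by $1/n$ and multiplies the variance by $n$.

**Minimax inference on the optimal assortment.** We prove that the best combination of these two corrections is optimal among all tests. The lower bound holds even when the optimal assortment is the same in every context and is known to be one of two given sets.

### 1.3 ORGANIZATION

Section 2 states the model and the testing problem. Section 3 constructs the scores. Section 4 gives the upper and lower bounds and the confidence procedure. Proofs are in the Supplementary Materials.

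## 2 PRELIMINARIES

### 2.1 DECISION MODEL

The items are $[n]$, and $0$ denotes no selection. We observe $N$ independent copies of $(\mathbf X,S,Y)$. The context $\mathbf X$ has an arbitrary law on $\Omega=[0,1]^d$. The assortment $S$ is uniform on the subsets of $[n]$ and independent of $\mathbf X$. Given $\mathbf X=\mathbf x$ and $S$, the choice follows the MNL model with weights $\mathbf u=\mathbf u(\mathbf x)$:

$$\mathbb P_{\mathbf u}(Y=m\mid S)=\frac{u_m}{U(S)}\quad(m\in S\cup\{0\}),\qquad U(S)=u_0+\sum_{m\in S}u_m .$$

We write $\mathbb E_{\mathbf u}$ for expectation over $(S,Y)$ at a fixed weight vector. Remark 4.4 treats the replicated design of NCP.

### 2.2 UTILITY AND OPTIMAL ASSORTMENT

The utilities $r_1\ge\dots\ge r_n>0$ are known. Let $S^*(\mathbf x)$ be the smallest maximizer of $\sum_{m\in S}r_mu_m/U(S)$ at $\mathbf u=\mathbf u(\mathbf x)$. For an item $i$ under study, put $a_m=(r_m/r_i-1)_+$ for $m\in[n]$ and $a_0=0$. Define

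$$D_i(\mathbf u)=\sum_{m}a_m\frac{u_m}{u_0}-1,\qquad D_i(\mathbf x)=D_i(\mathbf u(\mathbf x)).$$

This is the gap $\Delta_i$ of NCP divided by $r_iu_0$, and it is nondecreasing in $i$. By Talluri and van Ryzin (2004),

$$S^*(\mathbf x)=[\kappa^*(\mathbf x)],\qquad \kappa^*(\mathbf x)=\max\{i:D_i(\mathbf x)<0\}.$$

### 2.3 INFERENCE ON OPTIMAL ASSORTMENT

We study the simultaneous membership test

$$H_0:\ i\in S^*(\mathbf x)\ \text{ for all }\mathbf x\in\Omega,\qquad H_1:\ D_i(\mathbf x)\ge\delta\ \text{ for all }\mathbf x\in\Omega. \tag{2.1}$$

### 2.4 ASSUMPTIONS

**Assumption 1** (Preference Values). For a known $M>1$, the map $\mathbf u:\Omega\to[1,M]^{n+1}$ is measurable. Up to scaling, this says only that the condition number $c_\theta$ of NCP is at most $M$.

**Assumption 2** (Assortment Size). The utilities satisfy $k(\mathbf r)\le k\le n$, where

$$k(\mathbf r)=\max\Big\{i:\sum_{m<i}(r_m/r_i-1)<M\Big\}$$

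is the largest size of an optimal assortment under Assumption 1. For example, evenly spaced utilities in $[1,2]$ have $k(\mathbf r)\asymp\sqrt n$. Items beyond $k(\mathbf r)$ are never optimal, so we take $i\le k(\mathbf r)$. Then $\sum_ma_m<M$, and $a_m=0$ outside $[k]$.

**Assumption 3** (Scaling). For a fixed $\xi_0>0$ and a fixed positive integer $\gamma_0$, we have $k\ge n^{\xi_0}$ and $n^{-\gamma_0}\le\delta\le1$.

Unless stated otherwise, positive constants $c,C$ depend only on $(M,\xi_0,\gamma_0)$.

## 3 ESTIMATION

### 3.1 UTILITY GAP ESTIMATION

Consider a hypothetical design that offers items independently, with probability $p_m=z/w$ for $m\le k$ and $p_m=1/(2w)$ for $m>k$. The actual design corresponds to $(z,w)=(1/2,1)$. With $e_m=2\cdot\mathbb 1\{m\in S\}-1$, define the likelihood ratio and a generating function:

$$\Lambda_{z,w}(S)=\prod_{m=1}^n\big(1+(2p_m-1)e_m\big),\qquad \Phi_{z,w}(S,Y)=\frac{\Lambda_{z,w}(S)}{w-z}\left(\frac{a_Y}{z}-\frac{\mathbb 1\{Y=0\}}{w}\right).$$

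**Lemma 3.1.** Let $b_m=(1-e^{-wsu_m})/w$. Let $h_m=1-zb_m$ for $m\le k$ and $h_m=1-b_m/2$ for $m>k$. For real $(z,w)$ near $(1/2,1)$,

$$\mathbb E_{\mathbf u}\Phi_{z,w}=u_0D_i(\mathbf u)\,\frac{Z(z,w)}{w-z}-\sum_{m=1}^ka_mu_mH_m(z,w), \tag{3.1}$$

where

$$Z=\int_0^\infty e^{-wsu_0}\prod_{m=1}^nh_m\,ds,\qquad H_m=\int_0^\infty e^{-wsu_0}\,b_m\prod_{m'\ne m}h_{m'}\,ds .$$

See Section A.1 for a proof.

### 3.2 DEBIASING

The second term of (3.1) is a bias of relative size $1/n$. The coordinates $(z,w)$ are chosen so that $Z$ and $H_m$ vary slowly. A derivative in $z$ gains a factor $k/n$, and a derivative in $w$ gains a factor $1/n$. Derivatives of $1/(w-z)$ remain of order one. Differentiating therefore suppresses the bias and retains the signal. For integers $j,l\ge0$, set

$$\psi_{jl}=n\,\partial_z^j(-\partial_w)^l\,\Phi_{z,w}\Big|_{(1/2,1)},\qquad \beta_{jl}=(k/n)^jn^{-l-1},\qquad v_{jl}=k^jn^l .$$

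For example, with $T=2|S|-n$,

$$\psi_{00}=2n\big(2a_Y-\mathbb 1\{Y=0\}\big),\qquad \psi_{01}=2n\big((2T+4)a_Y-(T+3)\mathbb 1\{Y=0\}\big).$$

**Theorem 3.2.** Fix an integer $q\ge0$. There are constants $c_0,C_0>0$, depending only on $(M,q)$, with the following property. Call $(j,l)$ *admissible* if $j,l\le q$ and either $j=0$ or $k\le c_0n$. Under Assumption 2, for $n\ge C_0$, admissible $(j,l)$ and every $\mathbf u\in[1,M]^{n+1}$,

$$\big|\mathbb E_{\mathbf u}\psi_{jl}-\omega(\mathbf u)D_i(\mathbf u)\big|\le C_0\beta_{jl},\qquad \mathbb E_{\mathbf u}\psi_{jl}^2\le C_0\,n\,v_{jl},$$

where $\omega$ is a continuous function with values in $[c_0,C_0]$.

See Section A.2 for a proof. The multiplier $\omega$ is unknown. Because it is positive, averaging over contexts preserves a common sign of the gaps.

## 4 INFERENCE

### 4.1 SETUP AND MOTIVATION

Let $N^*(n,k,\delta)$ be the least $N$ such that, for every $\mathbf r$ satisfying Assumption 2 and every $i$, some test of (2.1) has both error probabilities at most $1/3$. The errors must be controlled uniformly over context laws and over maps satisfying Assumption 1.

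Two easier problems serve as benchmarks.

- Suppose all items are always offered. Then $a_Y-\mathbb 1\{Y=0\}$ has mean $u_0D_i/U([n])$ and second moment $O(1/n)$. Hence $O(n/\delta^2)$ observations suffice under arbitrary context dependence.
- Suppose assortments are random but $\mathbf u$ is constant. The events $\{Y=m\}$ and $\{Y=0,\ m\in S\}$ have probabilities of order $1/n$ and ratio $u_m/u_0$. By Chernoff bounds, $O(n\log n/\delta^2)$ observations suffice.

When random assortments and arbitrary context dependence occur together, the sample size acquires the factor

$$\Gamma_k(\delta)=\min\{v_{jl}:\ j,l\in\mathbb Z_{\ge0},\ \beta_{jl}\le\delta\}.$$

### 4.2 INFERENTIAL THEORY

**Theorem 4.1** (Upper Bound). Under Assumptions 1–3, for $n\ge C$,

$$N^*(n,k,\delta)\le C\,\frac{n}{\delta^2}\,\Gamma_k(c\delta).$$

The bound is attained by thresholding the sample mean of one score $\psi_{jl}$.

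**Theorem 4.2** (Lower Bound). Under Assumptions 1–3, for $n\ge C$ and $\delta\le c$,

$$N^*(n,k,\delta)\ge c\,\frac{n}{\delta^2}\,\Gamma_k(C\delta).$$

This remains true if $\mathbf X$ is uniform, $\mathbf u$ is infinitely differentiable, and the hypotheses are narrowed to

$$S^*(\mathbf x)\equiv[i],\ \ D_i(\mathbf x)\equiv-\delta\qquad\text{versus}\qquad S^*(\mathbf x)\equiv[i-1],\ \ D_i(\mathbf x)\equiv\delta .$$

See Sections B.1 and C for proofs. Theorem 4.2 shows in particular that differentiability does not help without a common bound on the derivatives. The two bounds differ only by constant factors in their values and in the locations of their jumps.

**Corollary 4.3.** Let $k=\lceil n^\xi\rceil$ and $\delta=n^{-\gamma}$, with $\xi\in(0,1]$ and $\gamma>0$ fixed. Suppose $\gamma\ne1+(1-\xi)j+l$ for all $j,l\in\mathbb Z_{\ge0}$. Then, as $n\to\infty$,

$$N^*\asymp n^{1+2\gamma+e(\xi,\gamma)},\qquad e(\xi,\gamma)=\min_{j,l\in\mathbb Z_{\ge0}}\{\xi j+l:\ (1-\xi)j+l\ge\gamma-1\}.$$

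Moreover, $s_\xi(\gamma-1)\le e(\xi,\gamma)\le s_\xi\gamma$, where $s_\xi=\min\{1,\xi/(1-\xi)\}$ and $s_1=1$.

For $k=n$ this reads $N^*\asymp n^{1+\lfloor\gamma\rfloor}/\delta^2$. Each time the margin crosses an integer power of $1/n$, a constant-factor change in $\delta$ multiplies the required sample size by order $n$.

As $\gamma$ grows, the exponent of $1/\delta$ approaches $2+s_\xi$. This increases from two to three and reaches three at $k=\sqrt n$. The two corrections can also be needed together: at $\xi=3/4$ and $\gamma=2.2$, the only minimizer is $(j,l)=(1,1)$.

**Remark 4.4** (Replicated Assortments). In NCP, each subset is selected independently with probability $p$ and is then offered $L$ times at independent contexts. With $N=2^npL$, Theorem 4.2 holds in that design for every $L$, and Theorem 4.1 holds for $L\le n$. See Sections B.1 and C.3.

### 4.3 TESTING PROCEDURE

The scores also give confidence statements without a prespecified margin. Fix $q$ and take $n\ge C_0$. The constants $C_1,C_2$ below depend only on $(M,q)$.

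**Algorithm 1** Regional Confidence Bounds

**Require:** a fixed finite family $\mathcal G$ of measurable subsets of $\Omega$ and a level $\alpha\in(0,1)$. Put $\lambda=\log(2k|\mathcal G|/\alpha)$. For each $G\in\mathcal G$:

1. Let $N_G$ be the number of observed contexts in $G$. Choose the admissible $(j,l)$ that minimizes $\epsilon_G=\beta_{jl}+\sqrt{nv_{jl}\lambda/N_G}$.
2. For each $i\le k(\mathbf r)$, compute the scores for item $i$ on these observations. Let $\widehat m_i$ be the median of the means of $\lceil8\lambda\rceil$ equal blocks, discarding any remainder. If $N_G<16\lambda$, set $\widehat m_i=0$.
3. Output $\widehat\kappa_L(G)=\max\{i:\widehat m_i<-C_1\epsilon_G\}$ and $\widehat\kappa_U(G)=\min\{i:\widehat m_i>C_1\epsilon_G\}-1$. If the sets are empty, output $0$ and $k(\mathbf r)$, respectively.

**Corollary 4.5.** Under Assumptions 1 and 2, with probability at least $1-\alpha$, the following hold for every $G\in\mathcal G$.

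1. $\widehat\kappa_L(G)\le\max_{\mathbf x\in G}\kappa^*(\mathbf x)$ and $\widehat\kappa_U(G)\ge\min_{\mathbf x\in G}\kappa^*(\mathbf x)$.
2. If $D_i\le-C_2\epsilon_G$ throughout $G$, then $i\le\widehat\kappa_L(G)$. If $D_i\ge C_2\epsilon_G$ throughout $G$, then $i>\widehat\kappa_U(G)$.

Furthermore, $\epsilon_G\le2(n\lambda/N_G)^{1/3}$ whenever $1\le N_G/(n\lambda)<n^{3q+3}$.

See Section B.2 for proofs of both corollaries. On a region where $\kappa^*$ is constant, the output is a confidence interval for it. An output with $\widehat\kappa_L(G)>\widehat\kappa_U(G)$ certifies that the optimal assortment changes within $G$.

## 5 CONCLUSION

Simultaneous membership in the optimal assortment can be tested from random assortments with no smoothness assumption. The cost is the factor $\Gamma_k$, which measures the cheapest way to combine two bias corrections.

The lower bound is a worst case over utility vectors, so particular vectors may allow faster tests. We have not treated superpolynomially small margins. We also require the no-selection weight to be comparable to an item's weight. If it were comparable to the total weight, derivatives in $w$ would no longer gain a factor $1/n$, and the rate in that regime remains open.

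# Supplementary Materials

## A PROOFS FOR ESTIMATION

### A.1 PROOF OF LEMMA 3.1

Let $\mathbb P'$ denote probability under the design $(p_m)$, and put $p_*=z/w$. Then

$$w(w-z)\,\mathbb E_{\mathbf u}\Phi_{z,w}=\sum_{m\le k}a_m\frac{\mathbb P'(Y=m)}{p_*}-\mathbb P'(Y=0). \tag{A.1}$$

Let $g_m(t)=1-p_m(1-e^{-tu_m})$. Since $1/U(S)=\int_0^\infty e^{-tU(S)}dt$ and items are offered independently,

$$\mathbb P'(Y=0)=u_0\int_0^\infty e^{-tu_0}\prod_mg_m\,dt,\qquad \frac{\mathbb P'(Y=m)}{p_*}=u_m\int_0^\infty e^{-tu_0}e^{-tu_m}\prod_{m'\ne m}g_{m'}\,dt$$

for $m\le k$. Insert $e^{-tu_m}=g_m-(1-p_*)(1-e^{-tu_m})$ and substitute $t=ws$. This turns $g_m$ into $h_m$ and $1-e^{-tu_m}$ into $wb_m$. The right side of (A.1) becomes

$$w\,u_0D_iZ-w^2(1-p_*)\sum_{m\le k} a_mu_mH_m .$$

Since $w^2(1-p_*)=w(w-z)$, the lemma follows. $\square$

### A.2 PROOF OF THEOREM 3.2

Constants in this section depend only on $(M,q)$.

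**Derivatives.** We first show that, at $(1/2,1)$ and for all $j,l\le q$,

$$|\partial_z^j\partial_w^lZ|\le C\beta_{jl},\qquad |\partial_z^j\partial_w^lH_m|\le C\beta_{jl}/n. \tag{A.2}$$

Writing $b_m=\int_0^{su_m}e^{-wt}dt$ gives $|\partial_w^pb_m|\le(Ms)^{p+1}$ for $p\ge0$. At the base point, $h_m=(1+e^{-su_m})/2\ge1/2$, and

$$\Pi(s):=e^{-su_0}\prod_mh_m\le\exp\big(-s-\tfrac n4\min(s,1)\big),\qquad \int_0^\infty s^p\,\Pi(s)\,ds\le C_p\,n^{-p-1}. \tag{A.3}$$

The factor $e^{-wsu_0}$ justifies differentiation under the integral. In the Leibniz expansion of the integrand of $Z$, the $j$ derivatives in $z$ must fall on distinct factors $h_m$ with $m\le k$.

Consider the terms in which exactly $\nu\le l$ other factors $h_m$ receive derivatives in $w$. There are at most $Ck^jn^\nu$ such terms, and each is bounded by $Cs^{j+l+\nu}\Pi(s)$. The differentiated integrand is therefore at most $C(ks)^js^l(1+ns)^l\Pi(s)$. For $H_m$, the same argument gives one additional factor $Cs$. Integrating with (A.3) proves (A.2).

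**Mean.** Put $\omega=nu_0\,\partial_z^j(-\partial_w)^l[Z/(w-z)]$, evaluated at $(1/2,1)$. Lemma 3.1, (A.2) and $\sum_ma_mu_m\le M^2$ give the claimed remainder bound. Another use of (A.2) gives

$$\omega=nu_0\,(j+l)!\,2^{j+l+1}Z(1/2,1)+O\Big(\frac1n+\mathbb 1\{j\ge1\}\frac kn\Big).$$

Here $Z(1/2,1)=\mathbb E[1/U(S)]$ lies between $1/(M(n+1))$ and $C/n$. Thus $\omega\in[c_0,C_0]$ for admissible pairs, provided $c_0$ is small and $C_0$ is large.

**Second moment.** Write $\psi_{jl}=n\big(W_1(S)a_Y-W_0(S)\mathbb 1\{Y=0\}\big)$. The weights $W_1$ and $W_0$ are the corresponding derivatives of $\Lambda/(z(w-z))$ and $\Lambda/(w(w-z))$.

Consider the complex polydisc $|z-1/2|\le1/(8\sqrt k)$, $|w-1|\le1/(8\sqrt n)$. On it, these denominators are bounded away from zero. Also, $|2p_m-1|$ is at most $k^{-1/2}$ for $m\le k$ and at most $n^{-1/2}$ for $m>k$. For complex $|\zeta|\le1$,

$$\mathbb E|1+\zeta e_m|^4=(1+|\zeta|^2)^2+4(\operatorname{Re}\zeta)^2\le1+7|\zeta|^2 .$$

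Hence $\mathbb E|\Lambda_{z,w}|^4\le e^{14}$ on the polydisc. Cauchy's formula and Minkowski's inequality yield

$$\|W_0\|_{L^4}+\|W_1\|_{L^4}\le C\sqrt{v_{jl}}. \tag{A.4}$$

Every choice probability is at most $M/(1+|S|)$, and $\sum_ma_m^2\le M^2$. Hoeffding's inequality gives $\mathbb E(1+|S|)^{-4}\le Cn^{-4}$. By Cauchy–Schwarz,

$$\mathbb E_{\mathbf u}\psi_{jl}^2\le Cn^2\,\mathbb E\frac{W_0^2+W_1^2}{1+|S|}\le Cnv_{jl}.\qquad\square$$

## B PROOFS FOR INFERENTIAL PROCEDURE

### B.1 PROOF OF THEOREM 4.1

Let $(j,l)$ attain $\Gamma_k(c\delta)$, with $c$ to be chosen. For $n\ge1/c$, the pair $(0,\gamma_0)$ is feasible. Thus $v_{jl}\le n^{\gamma_0}$, and $j,l\le q:=\lceil\gamma_0/\xi_0\rceil$. This bound does not depend on $c$.

Take $c_0,C_0$ from Theorem 3.2, with $c_0\le1$. If $k>c_0n$, replace $j$ by zero. This does not increase $v_{jl}$, and it multiplies $\beta_{jl}$ by at most $c_0^{-q}$. For small enough $c$, the resulting admissible pair satisfies $C_0\beta_{jl}\le c_0\delta/4$.

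Averaging Theorem 3.2 over $\mathbf X$, the mean score is at most $c_0\delta/4$ under $H_0$ and at least $3c_0\delta/4$ under $H_1$. Reject when the sample mean exceeds $c_0\delta/2$. By Chebyshev's inequality, each error probability is at most $Cnv_{jl}/(N\delta^2)$. This proves the theorem.

In the replicated design, divide the sum of the scores by $N=2^npL$. The mean is unchanged. We have $|\mathbb E(\psi_{jl}\mid S)|\le Cn(|W_0|+|W_1|)/(1+|S|)$, so (A.4) gives $\mathbb E[\mathbb E(\psi_{jl}\mid S)^2]\le Cv_{jl}$. Different subsets contribute independently. The variance is therefore at most

$$\frac{2^np}{N^2}\Big(L\,\mathbb E\psi_{jl}^2+L^2\,\mathbb E\big[\mathbb E(\psi_{jl}\mid S)^2\big]\Big)\le\frac{C(n+L)v_{jl}}N,$$

which suffices for $L\le n$. $\square$

### B.2 PROOFS OF COROLLARIES 4.3 AND 4.5

For Corollary 4.3, the minimizers defining $\Gamma_k(c\delta)$ and $\Gamma_k(C\delta)$ lie in a fixed finite set. On that set, for large $n$, both constraints are equivalent to $(1-\xi)j+l\ge\gamma-1$. This gives the rate.

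The lower bound on $e$ follows from $\xi j+l\ge s_\xi((1-\xi)j+l)$. For the upper bound, take $(j,l)=(\lceil(\gamma-1)_+/(1-\xi)\rceil,0)$ if $\xi\le1/2$, and $(0,\lceil(\gamma-1)_+\rceil)$ otherwise.

For Corollary 4.5, fix $G$ and condition on which observations fall in it. Their scores are i.i.d. By Chebyshev's inequality, each block mean is within $C\sqrt{nv_{jl}\lambda/N_G}$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median is within that distance with probability at least $1-e^{-\lambda}$. Theorem 3.2 and a union bound give, with probability at least $1-\alpha$,

$$\big|\widehat m_i-\mathbb E[\omega(\mathbf u(\mathbf X))D_i(\mathbf X)\mid\mathbf X\in G]\big|\le C_1\epsilon_G\quad\text{for all }i\le k(\mathbf r)\text{ and all }G\text{ with }N_G>0 .$$

When $N_G<16\lambda$, this inequality is automatic because $|D_i|\le M^2$ and $\epsilon_G\ge1/4$. Regions with $N_G=0$ receive the trivial bounds.

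On this event, $\widehat m_i<-C_1\epsilon_G$ forces $D_i<0$ somewhere in $G$, and $\widehat m_i>C_1\epsilon_G$ forces $D_i>0$ somewhere in $G$. This proves part 1. Part 2 follows with $C_2=3C_1/c_0$. For the last claim, use $j=0$ and the $l$ with $n^{3l}\le N_G/(n\lambda)<n^{3l+3}$. $\square$

## C PROOF OF THEOREM 4.2

Define the convex sets

$$\mathcal U_\pm=\Big\{\mathbf u\in[1,M]^{n+1}:\ \frac{u_1+\dots+u_k}{k}=(1\pm\delta)u_0\Big\}.$$

**Proposition C.1.** There are constants $c_1,C$ such that the following holds for $n\ge C$, $n^{\xi_0/2}\le k\le c_1n$ and $n^{-\gamma_0}\le\delta\le c_1$. There exist distributions of $\mathbf u$ on $\mathcal U_\pm$ whose induced laws $P_\pm$ of $(S,Y)$ satisfy

$$\mathrm{KL}(P_+\|P_-)\le\frac{C\delta^2}{n\,\Gamma_k(C\delta)} .$$

We use mixtures whose choice probabilities depend on $S$ through two proportions only. We then adjust the mixture weights so that the two hypotheses share the low-order Taylor coefficients in these proportions.

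### C.1 CONSTRUCTION AND LEMMAS

Let $A=[k]$ and $B=[n]\setminus A$. Put

$$\bar n=n-k,\qquad \varepsilon=k/\bar n,\qquad \eta=1/\bar n,\qquad I=[M^{1/3},M^{2/3}].$$

A *profile* is a pair $(\pi,\tau)$ of finitely supported laws on $I$. Given a profile and $\rho>0$, draw the item weights independently, from $\pi$ on $A$ and from $\tau$ on $B$. Then set

$$u_0=\sigma\sum_{m\in A}u_m,\qquad\sigma=\rho/k.$$

For small $c_1\le1/4$, the choice $\rho=\rho_\pm:=1/(1\pm\delta)$ places $\mathbf u$ in $\mathcal U_\pm$. We only use $\rho\in[\rho_+,\rho_-]$.

Let $K_\pi(t)=-\log\int e^{-tu}\pi(du)$. Then $K_\pi(0)=0$ and $1\le K_\pi'\le M$. Each higher derivative is, up to sign, a cumulant of a tilted law on $I$. It is therefore bounded on $[0,\infty)$ by a constant depending only on its order and $M$.

Put $x=|S\cap A|/k$ and $y=|S\cap B|/\bar n$, and define

$$Q_\pi(t)=k\big[xK_\pi((1+\sigma)t)+(1-x)K_\pi(\sigma t)\big],$$

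$$\phi_\pi(t)=K_\pi'((1+\sigma)t)\,e^{-Q_\pi(t)},\qquad \chi_\pi(t)=\big[K_\pi'(\sigma t)-K_\pi'((1+\sigma)t)\big]e^{-Q_\pi(t)} .$$

By independence, $\mathbb E[e^{-tU(S)}\mid S]=e^{-Q_\pi(t)-\bar nyK_\tau(t)}$. Inserting a factor $u_m$ in this expectation multiplies it by $K'_\pi((1+\sigma)t)$ if $m\in A\cap S$, and by $K'_\pi(\sigma t)$ if $m\in A\setminus S$.

Let $F_1=\bar n\,\mathbb P(Y=m\mid S)$ for $m\in A\cap S$, and let $F_0=\bar n\,\mathbb P(Y=0\mid S)$. Integrating over $t$ gives

$$F_1=\bar n\int_0^\infty\phi_\pi\,e^{-\bar nyK_\tau}dt,\qquad F_0=\rho F_1+\rho(1-x)\,\bar n\int_0^\infty\chi_\pi\,e^{-\bar nyK_\tau}dt. \tag{C.1}$$

These formulas define holomorphic functions on a neighborhood of

$$\mathbb D=\{(x,y)\in\mathbb C^2:\ |x-\tfrac12|\le\tfrac14,\ |y-\tfrac12|\le\tfrac14\}.$$

On $\mathbb D$, we have $\operatorname{Re}Q_\pi\ge0$, $|e^{-\bar nyK_\tau(t)}|\le e^{-\bar nt/4}$ and $|\partial_\rho Q_\pi|\le Ct$. Consequently,

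$$|\partial_\rho F_0|+|\partial_\rho F_1|\le C\quad\text{on }\mathbb D. \tag{C.2}$$

Extend $F_0,F_1$ linearly to signed measures $\nu$ on profiles, writing $F_0[\nu]$ and $F_1[\nu]$. Below, $o(1)$ tends to zero as $\max(1/k,k/n,\delta)\to0$, uniformly over $\mathbb D$ and $\rho$. Let $f_{jl}=x^jy^{-j-l-1}$. The next two lemmas are proved in Section D.

**Lemma C.2** (Perturbation Directions). For each fixed $(j,l)$, there are finitely supported signed measures $\nu^1_{jl},\nu^0_{jl}$ on profiles, of total mass zero and depending only on $(j,l,M)$, such that

$$F_1[\nu^1_{jl}]=\varepsilon^j\eta^l\,(f_{jl}+o(1)),\qquad (F_0-F_1)[\nu^1_{jl}]=\varepsilon^j\eta^l\,o(1),$$

$$F_1[\nu^0_{jl}]=O(\varepsilon^j\eta^{l+1}),\qquad (F_0-F_1)[\nu^0_{jl}]=\varepsilon^j\eta^{l+1}\Big(\frac{1-x}{y}f_{jl}+o(1)\Big).$$

For $J\subset\mathbb Z_{\ge0}^2$, the *$J$-jet* of a function is the vector of its Taylor coefficients at $(1/2,1/2)$ with indices in $J$.

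**Lemma C.3** (Independence). Let $2\le k\le n$ and $J=\{(j,l):k^jn^l<V\}$ for some $V>0$. The $J$-jets of $\{f_{jl}\}_{(j,l)\in J}$ are linearly independent. The same holds for $\{(1-x)f_{jl}/y\}_{(j,l)\in J}$.

### C.2 PROOF OF PROPOSITION C.1

**Index sets.** Let $\Gamma=\Gamma_k(C_*\delta)$, with $C_*\ge1$ to be chosen, and require $c_1\le1/C_*$. Define

$$J_0=\{(j,l):v_{jl}<\Gamma\}\ \subset\ J_1=\{(j,l):v_{jl}<k\Gamma\}.$$

We match $F_1$ on the larger set because choices from $A$ are about $k$ times as frequent as no selection. Since $\Gamma\le n^{\gamma_0}$, both sets lie in a finite box that depends only on $(\xi_0,\gamma_0)$, and not on $C_*$. We claim that

$$\varepsilon^j\eta^{l+1}\ge C_*\delta\ \text{ on }J_0,\qquad \varepsilon^j\eta^l\ge C_*\delta\ \text{ on }J_1. \tag{C.3}$$

On $J_0$, minimality of $\Gamma$ gives $\varepsilon^j\eta^{l+1}\ge\beta_{jl}>C_*\delta$. For $(j,l)\in J_1$, there are three cases.

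- If $j\ge1$, then $(j-1,l)\in J_0$ and $\varepsilon^j\eta^l\ge\varepsilon^{j-1}\eta^{l+1}$.
- If $j=0$ and $l\ge1$, then $(0,l-1)\in J_0$.
- If $j=l=0$, the claim is $1\ge C_*\delta$.

This proves (C.3).

**Exact matching.** Let $\mu$ be the uniform distribution on all profiles that Lemma C.2 uses for indices in the box. There are boundedly many. A superscript $\pm$ indicates $\rho=\rho_\pm$.

Consider the linear map that sends $\nu$ to the $J_1$-jet of $F_1^+[\nu]$ together with the $J_0$-jet of $(F_0^+-F_1^+)[\nu]$. Apply it to the normalized directions

$$\frac{\nu^1_{jl}}{\varepsilon^j\eta^l}\quad((j,l)\in J_1),\qquad\frac{\nu^0_{jl}}{\varepsilon^j\eta^{l+1}}\quad((j,l)\in J_0). \tag{C.4}$$

By Lemma C.2 and Cauchy's estimates, the resulting real square matrix has the form

$$\begin{pmatrix}\mathbf A_1&O(1)\\0&\mathbf A_0\end{pmatrix}+o(1).$$

By Lemma C.3, $\mathbf A_0$ and $\mathbf A_1$ are invertible. They depend only on $J_0$ and $J_1$, so they range over a fixed finite collection. For small $c_1$ and large $n$, the whole matrix therefore has a bounded inverse. If $J_0$ is empty, its block is absent.

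By (C.2), $F_b^-[\mu]-F_b^+[\mu]=O(\delta)$ on $\mathbb D$ for $b=0,1$. We can thus choose a combination $\nu$ of the directions (C.4), with coefficients $O(\delta)$, such that

$$E_b:=F_b^+[\mu+\nu]-F_b^-[\mu]\qquad(b=0,1)$$

satisfy two conditions: the $J_1$-jet of $E_1$ vanishes, and the $J_0$-jet of $E_0-E_1$ vanishes. Since $J_0\subset J_1$, the $J_0$-jet of $E_0$ also vanishes. Each direction in (C.4) has bounded $F_0$ and $F_1$, so $|E_b|\le C\delta$ on $\mathbb D$.

By (C.3), $\nu$ has total variation at most $C/C_*$, with $C$ independent of $C_*$. Its total mass is zero. For large $C_*$, the measure $\mu+\nu$ is therefore a probability distribution. Let $P_+$ be induced by $(\mu+\nu,\rho_+)$ and $P_-$ by $(\mu,\rho_-)$.

**Divergence.** Let $\mathcal A$ be the event that $|x-1/2|\le1/8$ and $|y-1/2|\le1/8$. The $(j,l)$ Taylor coefficient of $E_b$ has modulus at most $C\delta4^{j+l}$. Summing geometric series gives, on $\mathcal A$,

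$$|E_b(x,y)|\le C\delta\sum_{(j,l)}|x-\tfrac12|^j\,|y-\tfrac12|^l .$$

The sum runs over the coordinatewise minimal elements of the complement of $J_b$, which lie in a fixed finite box. The proportions $x$ and $y$ are independent binomial averages, so $\mathbb E[(x-\frac12)^{2j}(y-\frac12)^{2l}]\le C/v_{jl}$. Hence

$$\mathbb E[E_0^2;\mathcal A]\le\frac{C\delta^2}{\Gamma},\qquad \mathbb E[E_1^2;\mathcal A]\le\frac{C\delta^2}{k\Gamma}. \tag{C.5}$$

Given $S$, the choice probabilities under $P_+$ and $P_-$ differ by $E_0/\bar n$ at $0$ and by $E_1/\bar n$ at each item of $S\cap A$. By symmetry and normalization, they differ by $-(E_0+|S\cap A|E_1)/(\bar n|S\cap B|)$ at each item of $S\cap B$.

Every available choice has probability at least $1/(M(n+1))$, and $|S\cap B|\ge k$ on $\mathcal A$. The conditional $\chi^2$ divergence on $\mathcal A$ is thus at most $C(E_0^2+kE_1^2)/n$. This also bounds the conditional KL divergence.

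Off $\mathcal A$, the likelihood ratio is at most $M^2$, and Hoeffding's inequality gives $\mathbb P(\mathcal A^c)\le4e^{-k/32}$. Together with (C.5),

$$\mathrm{KL}(P_+\|P_-)\le\frac{C\delta^2}{n\Gamma}+Ce^{-k/32}.$$

The last term is absorbed for large $n$, since $k\ge n^{\xi_0/2}$ and $\delta^2/(n\Gamma)\ge n^{-3\gamma_0-1}$. $\square$

### C.3 FROM MIXTURES TO CONTEXTS

Given $k$ as in Theorem 4.2, apply Proposition C.1 with $k'=\min(k-1,\lfloor c_1n\rfloor)$. For large $n$, we have $k'\ge ck$ and $k'\ge n^{\xi_0/2}$. A minimizer for $\Gamma_{k'}(C\delta)$ has $j\le2\gamma_0/\xi_0$. Replacing $k'$ by $k$ therefore changes its $\beta_{jl}$ and $v_{jl}$ by bounded factors. After enlarging $C$,

$$\mathrm{KL}(P_+\|P_-)\le\frac{C\delta^2}{n\,\Gamma_k(C\delta)}. \tag{C.6}$$

Take $i=k'+1$ and

$$r_1=\dots=r_{k'}=1+1/k',\qquad r_i=1,\qquad r_m=1/2\quad(m>i).$$

For $k'\ge M$, we have $k(\mathbf r)=i\le k$. On $\mathcal U_\pm$, defined with $k'$, the gap is $D_i=\pm\delta$. The optimal assortment is $[i-1]$ on $\mathcal U_+$ and $[i]$ on $\mathcal U_-$.

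Let $\mathbf X$ be uniform, and divide $\Omega$ into $R$ equal slabs. Under each hypothesis, assign to each slab an independent weight vector from the corresponding distribution in Proposition C.1. Join consecutive values by infinitely differentiable convex interpolation, on strips of total volume at most $1/R$. Since $\mathcal U_\pm$ is convex, every resulting map satisfies its hypothesis at every context.

With probability at least $1-N^2/R$, the observed contexts fall in distinct slabs and avoid the strips. Conditional on such contexts, and averaged over the random map, the pairs $(S,Y)$ have joint law $P_\pm^{\otimes N}$. By Pinsker's inequality, the two averaged data laws are at total variation distance at most

$$N^2/R+\sqrt{N\,\mathrm{KL}(P_+\|P_-)/2}.$$

If $N\,\mathrm{KL}(P_+\|P_-)\le1/8$ and $R$ is large, this is less than $1/3$. The two worst-case error probabilities of any test then sum to more than $2/3$. With (C.6), this proves Theorem 4.2.

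In the replicated design, there are at most $2^nL$ observations, so the slab argument applies with a larger $R$. By the chain rule, the divergence between the two mixture experiments is $2^npL\cdot\mathrm{KL}(P_+\|P_-)$. This proves the lower bound in Remark 4.4. $\square$

## D PROOF OF LEMMAS FROM SECTION C

### D.1 LEMMA D.1 AND PROOF

For a finite signed combination $\mathfrak m$ of laws $\tau$ on $I$ and a smooth function $h$, write

$$\mathcal L_{\mathfrak m}[h]=\bar n\iint h(t)\,e^{-\bar nyK_\tau(t)}\,dt\,\mathfrak m(d\tau),$$

where $t$ ranges over $[0,\infty)$.

**Lemma D.1.** For integers $p,l\ge0$, there are a real constant $c_{pl}\ne0$ and a combination $\mathfrak m=\mathfrak m_{pl}$ of finitely supported laws, with total mass zero, that depend only on $(p,l,M)$ and satisfy the following for $|y-1/2|\le1/4$.

(a) If $|h^{(p)}(t)|\le H(1+\bar nt)^2$ for all $t\ge0$, then $|\mathcal L_{\mathfrak m}[h]|\le CH\eta^{p+l}$.

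(b) If $|h^{(p+1)}(t)|\le H(1+\bar nt)^2$ for all $t\ge0$, then

$$\mathcal L_{\mathfrak m}[h]=\eta^{p+l}\Big[h^{(p)}(0)\big(c_{pl}\,y^{-p-l-1}+o(1)\big)+O(H\eta)\Big].$$

*Proof.* Choose $l+2$ equally spaced points in the interior of $I$, indexed by $b=0,\dots,l+1$. Let $\tau$ and $\tilde\tau$ put masses $2^{-l}\binom{l+1}{b}$ on the even and odd points, respectively. Their moments, and hence their cumulants, agree through order $l$ and differ at order $l+1$. Thus $|K_\tau(t)-K_{\tilde\tau}(t)|\le Ct^{l+1}$ for $t\ge0$, and $K_\tau(t)-K_{\tilde\tau}(t)\sim\vartheta t^{l+1}$ as $t\to0$, for some $\vartheta\ne0$. Set

$$\Psi_0(s)=e^{-\bar nyK_\tau(\eta s)}-e^{-\bar nyK_{\tilde\tau}(\eta s)} .$$

Then $|\Psi_0(s)|\le C\eta^ls^{l+1}e^{-s/4}$.

Let $\bar\tau$ and $\bar\tau'$ be the means of $\tau$ and $\tilde\tau$. As $\eta\to0$, the function $\eta^{-l}\Psi_0(s)$ converges, uniformly in $y$, to $-\vartheta ys^{l+1}e^{-y\bar\tau s}$ if $l\ge1$, and to $e^{-y\bar\tau s}-e^{-y\bar\tau's}$ if $l=0$. In both cases, dominated convergence gives

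$$\frac1{p!}\int_0^\infty s^p\,\Psi_0(s)\,ds=\eta^l\big(c_{pl}\,y^{-p-l-1}+o(1)\big),\qquad c_{pl}\ne0. \tag{D.1}$$

Choose distinct $\lambda_0,\dots,\lambda_p$ close enough to one that scaling $\tau$ or $\tilde\tau$ by any of them keeps its support in $I$. By invertibility of the Vandermonde matrix, there are real $\theta_0,\dots,\theta_p$ with

$$\sum_b\theta_b\lambda_b^{-a-1}=\mathbb 1\{a=p\}\qquad(0\le a\le p).$$

Let $\mathfrak m$ give weight $\theta_b$ to $\tau$ scaled by $\lambda_b$, and weight $-\theta_b$ to $\tilde\tau$ scaled by $\lambda_b$. Then

$$\mathcal L_{\mathfrak m}[h]=\int_0^\infty h(\eta s)\Psi(s)\,ds,\qquad\Psi(s)=\sum_b\theta_b\Psi_0(\lambda_bs).$$

The function $\Psi$ is orthogonal to polynomials of degree less than $p$, has the same $p$th moment as $\Psi_0$, and satisfies $|\Psi(s)|\le C\eta^le^{-cs}$. Taylor expansion of $h$ at zero through degree $p-1$ proves (a). Expansion through degree $p$, together with (D.1), proves (b). $\square$

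### D.2 PROOF OF LEMMA C.2

Let $\pi_0$ be the point mass at the midpoint $\bar u$ of $I$. Let $\pi_1$ be uniform on the two endpoints of $I$, so that it has mean $\bar u$ and some variance $\varsigma>0$.

**The direction $\nu^1_{jl}$.** We have $\chi_{\pi_0}=0$ and $\phi_{\pi_0}(t)=\bar u\,e^{-k\bar u(x+\sigma)t}$. Apply Lemma D.1(b) with $p=j$ and $H=Ck^{j+1}$. Since $\sigma$ and $k\eta$ are $o(1)$, the measure that pairs $\pi_0$ with $\mathfrak m_{jl}$ has

$$F_1=\varepsilon^j\eta^l\big(\bar u(-\bar u)^jc_{jl}\,f_{jl}+o(1)\big),\qquad F_0-F_1=(\rho-1)F_1 .$$

Divide this measure by $\bar u(-\bar u)^jc_{jl}$ to obtain $\nu^1_{jl}$.

**The direction $\nu^0_{jl}$.** Pair $\pi_1$ with $\mathfrak m=\mathfrak m_{j+1,l}$, and subtract the measure that pairs $\pi_0$ with $\mathfrak m$. By (C.1), this signed measure has

$$F_1=\mathcal L_{\mathfrak m}[\phi_{\pi_1}-\phi_{\pi_0}],\qquad F_0-F_1=(\rho-1)F_1+\rho(1-x)\,\mathcal L_{\mathfrak m}[\chi_{\pi_1}]. \tag{D.2}$$

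Every derivative of $Q_\pi$ of fixed positive order is $O(k)$, and $|e^{-Q_\pi}|\le1$. Hence, uniformly in $t\ge0$,

$$\phi_\pi^{(j+1)}(t)=K_\pi'((1+\sigma)t)\,\big(-Q_\pi'(t)\big)^{j+1}e^{-Q_\pi(t)}+O(k^j).$$

Since $\pi_0$ and $\pi_1$ have the same mean,

$$|K'_{\pi_1}(t)-K'_{\pi_0}(t)|\le Ct,\qquad|Q'_{\pi_1}(t)-Q'_{\pi_0}(t)|\le Ckt,\qquad|e^{-Q_{\pi_1}(t)}-e^{-Q_{\pi_0}(t)}|\le Ckt^2 .$$

It follows that $|(\phi_{\pi_1}-\phi_{\pi_0})^{(j+1)}(t)|\le Ck^j(1+kt)^2$. Lemma D.1(a) now gives $F_1=O(\varepsilon^j\eta^{l+1})$.

Next, write $\chi_{\pi_1}=g\,e^{-Q_{\pi_1}}$, where $g(t)=K'_{\pi_1}(\sigma t)-K'_{\pi_1}((1+\sigma)t)$. We have $g(0)=0$ and $g'(0)=\varsigma$, and each derivative of $g$ is bounded. The Leibniz rule gives

$$\chi_{\pi_1}^{(j+1)}(0)=k^j\big((j+1)\varsigma(-\bar ux)^j+o(1)\big),\qquad|\chi_{\pi_1}^{(j+2)}(t)|\le Ck^{j+1}(1+kt).$$

By Lemma D.1(b),

$$\mathcal L_{\mathfrak m}[\chi_{\pi_1}]=\varepsilon^j\eta^{l+1}\big((j+1)\varsigma(-\bar u)^jc_{j+1,l}\,f_{jl}/y+o(1)\big).$$

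Insert this in (D.2), use $\rho=1+o(1)$, and divide the measure by $(j+1)\varsigma(-\bar u)^jc_{j+1,l}$ to obtain $\nu^0_{jl}$. Both directions have total mass zero because the combinations in Lemma D.1 do. $\square$

### D.3 PROOF OF LEMMA C.3

Give a monomial with exponents $(j,l)$ the weight $k^jn^l$. A power series has vanishing $J$-jet exactly when all its monomials have weight at least $V$. Such series form an ideal. The factors $1/y$ and $(1-x)/y$ are invertible power series at $(1/2,1/2)$, so for both claims it suffices to treat the functions $(x/y)^j(1/y)^l$.

Suppose that $P(x/y,1/y)$ has vanishing $J$-jet, where $P(X,W)$ is a polynomial with exponents in $J$. Substitute $x=X/W$ and $y=1/W$, and expand at $(X,W)=(1,2)$. Give $X-1$ weight $k$ and $W-2$ weight $n$.

Every monomial of $x-1/2$ has weight at least $k$, because $k\le n$. Every monomial of $y-1/2$ has weight at least $n$. Thus the expansion of $P$ at $(1,2)$ contains only monomials of weight at least $V$.

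On the other hand, $J$ is closed under decreasing either coordinate. Recentering $P$ at $(1,2)$ therefore leaves all its exponents in $J$, where the weights are less than $V$. Hence $P=0$. $\square$
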